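# Delay and rank in inverse-free iterations for Sylvester matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial iterations for Sylvester matrix equations save storage only if their intermediate matrices are numerically of low rank. We determine how this requirement competes with fast convergence when the coefficient matrices are Hermitian and the Sylvester operator is positive definite with condition number at most $\kappa$. Let $L=\log(1/\epsilon)$, and let $N\asymp\sqrt\kappa\,L$ be the Chebyshev iteration count for tolerance $\epsilon$. For rank-one right-hand sides, the least worst-case $\epsilon$-rank of the residuals, among iterations at most $d$ steps behind the Chebyshev bound, is of order $NL/(L+d)$. This holds whenever $\epsilon^{c_0}N\le L+d\le c_0N$, where $c_0$ is a small absolute constant. Rank proportional to the step number is shown to occur on a model problem for the Akhiezer iteration for $1/x$ and for conjugate gradients. Finally, for right-hand sides of rank $r$, we give an iteration that is compressed to rank $O(r\log\kappa\log(\kappa/\epsilon))$ after every step and reaches error $\epsilon$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ steps. All results assume exact arithmetic.

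## 1. Introduction

Consider the Sylvester matrix equation
$$
\mathcal SX:=XA-BX=C,\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{m\times m},\quad C=UV,\quad U\in\mathbb C^{m\times r},\quad V\in\mathbb C^{r\times n}. \tag{1.1}
$$
Unless stated otherwise, $A$ and $B$ are Hermitian, $\|C\|_F=1$, and $\sigma(\mathcal S)\subset[\beta,1]$ with $0<\beta\le1/4$. We write $\kappa=1/\beta$ and
$$
\operatorname{rank}_\epsilon(Y)=\min\{\operatorname{rank}Z:\|Y-Z\|_F\le\epsilon\}.
$$
For $0<\epsilon\le1/e$, the solution $X_*$ is approximated to relative accuracy $\epsilon$ by a matrix of rank $O(r\log\kappa\log(1/\epsilon))$ [4].

Ballew, Trogdon, and Wilber [3] introduced two inverse-free solvers for (1.1), both based on the Akhiezer iteration. Each runs a three-term recurrence and compresses its terms. Method 1 expands the sign function and, for symmetric spectral intervals, needs on the order of $\kappa$ steps per digit. Method 2 expands $1/x$ and needs on the order of $\sqrt\kappa$. The storage analysis in [3] assumes a bound on the intermediate numerical ranks, and in the experiments there, the slower method uses less memory. This suggests a question: *how much speed must a polynomial iteration give up to keep its intermediate ranks small?*

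By a *polynomial iteration* we mean a sequence of real polynomials $q_k$, chosen independently of $A,B,C$, with $\deg q_k\le k$ and $q_k(0)=1$. Its iterates and residuals are defined by
$$
R_k=C-\mathcal SX_k=q_k(\mathcal S)C.
$$
Fix $0<\epsilon\le1/e$ and set
$$
\varrho=\frac{1+\sqrt\beta}{1-\sqrt\beta},\qquad g=\log\varrho\asymp\sqrt\beta,\qquad L=\log\frac1\epsilon,\qquad N=\frac Lg.
$$
We say that the iteration has *delay* $d\ge0$ if
$$
\max_{z\in[\beta,1]}|q_k(z)|\le2\varrho^{-(k-d)}\quad\text{for all }k. \tag{1.2}
$$
The Chebyshev iteration has delay $0$.

Let $\mathcal R(d)$ be the smallest number such that some iteration with delay $d$ has $\operatorname{rank}_\epsilon(R_k)\le\mathcal R(d)$ for all $k$ and all problems with $r=1$. Our main result (Theorems 3.1 and 4.3) is that
$$
\boxed{\ \mathcal R(d)\asymp\frac{NL}{L+d}\ }\qquad\text{whenever}\quad\epsilon^{c_0}N\le L+d\le c_0N. \tag{1.3}
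$$
Here $c_0$ and the implied constants are absolute. The upper bound holds for all $0\le d\le N$. Three cases illustrate the formula.

- With no delay, the rank is of order $N$, as for a stored Krylov basis. Here (1.3) requires $\epsilon^{c_0}\le g\le c_0$.
- If the bound $2\varrho^{-k}$ is relaxed to $4\varrho^{-k}$, the optimal rank is of order $\min\{N,L^2\}$ for all sufficiently small $\beta$ and $\epsilon$. A factor of two in the residual bound thus buys a rank bound independent of $\kappa$.
- A delay of $\theta N$ steps, $0<\theta\le1$, allows rank $O(L/\theta)$.

Formula (1.3) concerns the numerical ranks of exact iterates. When compression is carried out, its errors enter the recurrence and can generate rank of their own. We therefore also construct an iteration for which this feedback is controlled (Theorem 5.4). It uses $O(\sqrt\kappa\log(\kappa/\epsilon))$ steps at working rank $O(r\log\kappa\log(\kappa/\epsilon))$. For $\epsilon\le1/\kappa$, these are the orders of the Chebyshev iteration count and of the above rank bound for $X_*$.

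### 1.1. An approach based on spectral localization

In eigenbases of $-B$ and $A$, the residual is the entrywise product of $C$ with the kernel $q_k(x+y)$. The numerical rank of this kernel reflects how often $q_k$ oscillates at amplitude above $\epsilon$. A Chebyshev polynomial keeps all of its oscillations at the same amplitude.

Most of these oscillations lie far from the origin, where the residual can be removed cheaply. We remove it there first, one scale at a time, as a multigrid smoother would. The long final run then acts on a residual confined to a short interval, on which its polynomial oscillates only a few times.

For the converse, small delay forces $q_k$ to grow almost as fast as possible outside $[\beta,1]$. We transfer this growth to the Laplace transform of $q_k$. The two-variable transform of $q_k(x+y)$ is a Loewner kernel, from which we extract a large matrix whose smallest singular value can be bounded below.

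### 1.2. Related work

Transient rank growth is a familiar difficulty for low-rank conjugate gradient (CG) methods; see [10] and the analysis of truncated CG by Simoncini and Hao [16]. Lungová and Plešinger [11] and Satake et al. [15] bound the exact ranks of the iterates by dimensions of Krylov spaces. In [11], the numerical rank is observed to reach this bound for a discrete Laplacian. We know of no earlier lower bound of the type (1.3), and of no earlier polynomial iteration with the Chebyshev rate whose residual ranks are bounded independently of $\kappa$.

Convergence of Krylov methods under truncation is studied in [14]. Bachmayr and Schneider [2] use soft thresholding to bound the ranks of all computed iterates, for far more general operators than ours. Their scheme is a Richardson iteration, so it takes on the order of $\kappa$ steps per digit, and its rank constants depend on the contraction factor.

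Our compressed iteration combines soft thresholding with Nesterov's method [12]. The choice of threshold, and the idea of charging it to a potential, come from the Frequent Directions algorithm [8]. Shrinkage has also been suggested as a remedy for repeated recompression in time stepping [6].

Two-pass Lanczos [9] and Lanczos with compression [5] attain small storage by working with $A$ and $B$ separately. They use fewer matrix-vector products than the methods below. They are not polynomial iterations in $\mathcal S$, and our lower bound does not apply to them.

### 1.3. Organization

Section 2 collects estimates for polynomials. Sections 3 and 4 prove the upper and lower bounds in (1.3). Section 5 treats compression at every step. Section 6 applies the results to the methods of [3], to CG, and to tensor equations, and Section 7 lists open questions. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences.

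## 2. Orthogonal polynomials and growth estimates

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, with norm $\|p\|=\max_{[-1,1]}|p|$. For $p\in\mathcal P_k$ with $\|p\|\le1$, Bernstein's inequality states that $|p(\cosh\zeta)|\le e^{k\operatorname{Re}\zeta}$ when $\operatorname{Re}\zeta\ge0$. In particular,
$$
|p(1+x)|\le e^{k\operatorname{arccosh}(1+|x|)}\quad(x\in\mathbb C),\qquad |p(t+\mathrm iy)|\le e^{k|y|/\sqrt{1-t^2}}\quad(|t|<1,\ y\in\mathbb R). \tag{2.1}
$$
If $p$ is also real, the inequality of Duffin and Schaeffer [7] gives the sharper bound
$$
|p(\cosh\zeta)|\le\cosh(k\operatorname{Re}\zeta). \tag{2.2}
$$

### 2.1. Localized polynomials of the Sylvester operator

Adding the same multiple of the identity to $A$ and $B$ does not change $\mathcal S$, so we may assume that $A$ and $-B$ are positive semidefinite. In their eigenbases, each matrix entry corresponds to an eigenvalue $x$ of $-B$ and an eigenvalue $y$ of $A$, and $\mathcal S$ multiplies it by $z=x+y$.

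Let $\Pi_\mu$ set to zero the entries with $\max\{x,y\}>\mu$, and put $\Pi_\mu^\perp=I-\Pi_\mu$. Then $\Pi_\mu Y=Q_BYQ_A$ for spectral projectors $Q_B$ and $Q_A$, and $\Pi_\mu$ commutes with $\mathcal S$.

**Lemma 2.1.** *Let $0<\mu,\delta\le1$ and $\ell=\lceil6k\sqrt\mu+2\log(2/\delta)\rceil$. Suppose that $\deg f\le k$, that $|f|\le1$ on $[0,1]$, and that $|f|\le\delta$ on $(\mu,1]$. If $f_\ell$ is the Taylor polynomial of $f$ at $0$ of degree $\ell-1$, then*
$$
\|f(\mathcal S)C-f_\ell(\mathcal S)\Pi_\mu C\|_F\le\delta.
$$
*The columns of $f_\ell(\mathcal S)\Pi_\mu C$ lie in a space of dimension at most $r\ell$ that does not depend on $f$.*

*Proof.* By (2.1), $|f(z)|\le e^{2k\sqrt{|z|}}$. Cauchy's estimates on $|z|=4\mu$ give
$$
|f-f_\ell|\le2^{1-\ell}e^{4k\sqrt\mu}\le\delta\quad\text{on }[0,2\mu].
$$
Entries retained by $\Pi_\mu$ have $z\le2\mu$, and the others have $z>\mu$. Each entry of the error is therefore at most $\delta$ times the corresponding entry of $C$ in modulus. The required space is spanned by the columns of $B^jQ_BU$, $0\le j<\ell$. ∎

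### 2.2. Laplace transforms and Bessel polynomials

For $u\in\mathbb C$, define a linear functional on polynomials by
$$
\mathcal B_uf=\sum_{j\ge0}f^{(j)}(1)u^j=\int_0^\infty f(1+ut)e^{-t}\,dt.
$$
It maps the Legendre polynomial $\mathsf P_k$ to the Bessel polynomial
$$
y_k(u)=\mathcal B_u\mathsf P_k=\sum_{j=0}^k\frac{(k+j)!}{(k-j)!\,j!}\Big(\frac u2\Big)^j.
$$
We use two classical identities, which are those of the spherical Hankel functions [13, §§10.49, 10.51]. The first is $y_{k+1}=(2k+1)uy_k+y_{k-1}$, with $y_{-1}=y_0=1$. The second is
$$
y_k(u)y_k(-u)=\sum_{j=0}^k4^{-j}\binom{2j}{j}\frac{(k+j)!}{(k-j)!}(-u^2)^j. \tag{2.3}
$$
It shows that $1\le|y_j(\mathrm iv)|\le|y_k(\mathrm iv)|$ for real $v$ and $j\le k$.

**Lemma 2.2.** *Let $k\ge1$ and $\operatorname{Re}u\ge0$. Then $y_k(u)\ne0$, and:*

(a) *if $|u|\le1/(4k)$, then $e^{k^2\operatorname{Re}u/5}\le|y_k(u)|\le2e^{4k^2\operatorname{Re}u}$;*

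(b) *$|\mathcal B_uf|\le5\,|(1+k^2u)y_k(u)|\,\|f\|$ for all $f\in\mathcal P_k$.*

*Proof.* The recurrence shows inductively that $\operatorname{Re}(y_j/y_{j-1})>0$. Hence the zeros $\zeta_1,\dots,\zeta_k$ of $y_k$ have negative real parts.

(a) For $j\ge1$, the coefficient in (2.3) is at most $\frac12(2k^2)^j$. Thus $|y_k(w)y_k(-w)-1|\le1/2$ for $|w|\le1/(2k)$. It follows that $|\zeta_j|>1/(2k)$, and that $|y_k(\mathrm iv)|\le2$ for $|v|\le1/(2k)$. For $u$ as in (a), we obtain $|y_k'/y_k|\le4k^2$ and
$$
\operatorname{Re}\frac{y_k'(u)}{y_k(u)}=\sum_j\frac{\operatorname{Re}(u-\zeta_j)}{|u-\zeta_j|^2}\ge\frac49\sum_j\frac{-\operatorname{Re}\zeta_j}{|\zeta_j|^2}=\frac49y_k'(0)\ge\frac{k^2}5.
$$
Integrate horizontally from the imaginary axis.

(b) Let $\|f\|=1$. By the maximum principle, it suffices to prove
$$
|\mathcal B_{\mathrm iv}f|\le(2+4k^2|v|)\,|y_k(\mathrm iv)|,
$$
and by conjugation and continuity we may take $v>0$.

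Write $f=\sum c_j\mathsf P_j$. Since $\sum|c_j|^2/(2j+1)\le1$, we have $\sum|c_j|\le k+1$. This proves the claim for $v\ge1/(2k)$.

For smaller $v$, let $t_0=4k^2v^2\le1$. By Cauchy's theorem,
$$
\mathcal B_{\mathrm iv}f=\frac1{\mathrm iv}\int f(1+x)e^{-x/(\mathrm iv)}\,dx,
$$
where the path runs from $0$ to $-t_0$ and then vertically upward. The integrand has modulus at most $1$ on the first part. At $x=-t_0+\mathrm iy$, its modulus is at most $e^{-y/(2v)}$ by (2.1). Therefore $|\mathcal B_{\mathrm iv}f|\le(t_0+2v)/v=2+4k^2v$. ∎

## 3. The upper bound: a graded Chebyshev iteration

Let $T_i$ be the Chebyshev polynomial of degree $i$. Running $i$ steps of the Chebyshev iteration for $[a,1]$ multiplies the residual polynomial by
$$
T_i\Big(\frac{1+a-2z}{1-a}\Big)\Big/T_i\Big(\frac{1+a}{1-a}\Big).
$$
This factor has modulus at most $1$ on $[0,1]$. On $[a,1]$, its modulus is at most $2\big(\frac{1-\sqrt a}{1+\sqrt a}\big)^i\le2e^{-2i\sqrt a}$.

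> **Algorithm 1: Graded Chebyshev iteration**
>
> **Input:** $\mathcal S$, $C$, $\beta$, tolerance $\epsilon$, and delay $d$.
>
> 1. Set $X_0=0$ and $M=\lceil\log(2/\epsilon)\rceil$. Let $J\ge0$ be the largest integer with $(2^J-1)M\le d$.
> 2. For $j=1,\dots,J$, restart from the current iterate and run $2^{j-1}M$ Chebyshev steps for $[4^{-j},1]$.
> 3. Restart once more and run the Chebyshev iteration for $[\beta,1]$.

**Theorem 3.1.** *Let $0\le d\le N$. Algorithm 1 has delay $d$, and for every $k$,*
$$
\operatorname{rank}_\epsilon(R_k)\le Kr\frac{NL}{L+d},\qquad
\operatorname{rank}_{2\kappa\epsilon}(X_k)\le2\operatorname{rank}_{\kappa\epsilon}(X_*)+Kr\frac{NL}{L+d}.
$$

The factor $\kappa$ in the second tolerance reflects the bound $\|X_*\|_F\le\kappa$.

*Proof.* Step 2 takes $(2^J-1)M\le d$ steps, and all factors are bounded by $1$ on $[0,1]$. This gives (1.2). From the end of cycle $j$ onward, $|q_k|\le2e^{-M}\le\epsilon$ on $[4^{-j},1]$.

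During cycle $j$, Lemma 2.1 therefore applies to $f=q_k$ with $\delta=\epsilon$ and $\mu=4^{1-j}$. Here $k\sqrt\mu\le2M$.

During the first $M/g$ steps of the final run, it applies with $\mu=4^{-J}$. Maximality of $J$ and $M\le3L$ give $2^{-J}<2M/(M+d)\le6L/(L+d)$. Hence
$$
k\sqrt\mu\le2^{-J}\Big(2^JM+\frac Mg\Big)\le M+\frac{18NL}{L+d}.
$$
Since $L+d\le3N$, in both cases the integer $\ell$ of the lemma is at most $KNL/(L+d)$. This proves the first bound at these steps.

For the second, $h(z)=(1-f_\ell(z))/z$ is a polynomial of degree less than $\ell$, and
$$
X_k-\Pi_\mu^\perp X_*-h(\mathcal S)\Pi_\mu C=-\mathcal S^{-1}\big(R_k-f_\ell(\mathcal S)\Pi_\mu C\big)
$$
has norm at most $\kappa\epsilon$. The map $\Pi_\mu^\perp$ is a contraction that at most doubles rank, which gives the claim.

At all later steps, $\|R_k\|_F\le\epsilon$ and $\|X_k-X_*\|_F\le\kappa\epsilon$, so both bounds are immediate. ∎

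## 4. The lower bound: Loewner matrices

The substitution $t=(1+\beta-2z)/(1-\beta)$ maps $[\beta,1]$ onto $[-1,1]$ and $0$ to $\cosh g$. For a real symmetric $\tilde A$ with spectrum in $[-1,1]$, consider
$$
A=-B=\tfrac14\big((1+\beta)I-(1-\beta)\tilde A\big). \tag{4.1}
$$
The substitution turns $\mathcal S$ into $\tilde{\mathcal S}Y=\frac12(\tilde AY+Y\tilde A)$. We are thus led to the kernel $p\big(\frac{\xi+\eta}2\big)$ on $[-1,1]^2$.

### 4.1. Nearly extremal growth forces large rank

The connection between Loewner and Hankel matrices is classical in realization theory [1]. The next proposition uses it quantitatively. Set $K_1=10^5$.

**Proposition 4.1.** *Let $p\in\mathcal P_k$ with $\|p\|\le1$, let $0<\gamma\le1/32$, and put $\nu=k\gamma$. Suppose that*
$$
|p(\cosh\gamma)|\ge e^{\nu-\Delta},\qquad\log(2+\nu)\le\Delta\le\nu/K_1.
$$
*Then there are an integer $\ell\in[\nu/400,\nu]$ and linear functionals $\phi_1,\dots,\phi_\ell,\psi_1,\dots,\psi_\ell$ of norm at most $1$ on $\mathcal P_k$ such that*
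$$
\sigma_{\min}\Big(\big[(\phi_i\otimes\psi_j)\,p\big(\tfrac{\xi+\eta}2\big)\big]_{i,j=1}^\ell\Big)\ge e^{-K_1\Delta}.
$$

*Proof.* The hypotheses imply $\nu\ge K_1\log2$ and $\Delta\ge1$. Define
$$
G(u)=\mathcal B_up,\qquad H(u)=\frac{G(u)}{5(1+k^2u)y_k(u)}.
$$
By Lemma 2.2, $H$ is analytic and $|H|\le1$ in the closed right half-plane.

*Step 1: $H$ is not too small at one point.* Set $x_1=\cosh\gamma-1$ and $1/u_0=k/\sinh\gamma+1/x_1$. From $x_1\ge\gamma^2/2$ and $x_1/u_0=k\tanh(\gamma/2)+1$, we get
$$
\nu/2\le k^2u_0\le2\nu,\qquad\nu/3\le x_1/u_0\le\nu.
$$
By concavity, $\operatorname{arccosh}(1+x)\le\gamma+(x-x_1)/\sinh\gamma$ for $x\ge0$. Thus, for $|u|=u_0$ and $f\in\mathcal P_k$ with $\|f\|\le1$, (2.1) gives
$$
|\mathcal B_uf|\le\frac1{u_0}\int_0^\infty e^{k\operatorname{arccosh}(1+x)-x/u_0}\,dx\le\frac{x_1}{u_0}e^{\nu+1-x_1/u_0}\le3\nu e^{\nu-x_1/u_0}. \tag{4.2}
$$
Termwise integration shows that
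$$
p(\cosh\gamma)=\frac1{2\pi}\int_{-\pi}^{\pi}G(u_0e^{\mathrm i\theta})\exp\big(x_1e^{-\mathrm i\theta}/u_0\big)\,d\theta.
$$
Apply (4.2) to $p$ when $|\theta|>\pi/3$, and to $\mathsf P_k$ when $|\theta|\le\pi/3$. This yields
$$
e^{-\Delta}\le3\nu\max\Big\{e^{-\nu/6},\ 5(1+2\nu)\max_{|\theta|\le\pi/3}|H(u_0e^{\mathrm i\theta})|\Big\}.
$$
Now $3\nu e^{-\nu/6}<e^{-\Delta}$ and $15\nu(1+2\nu)\le e^{3\Delta}$. Hence $|H(u_*)|\ge e^{-4\Delta}$ at some point with $|u_*|=u_0$ and $\operatorname{Re}u_*\ge u_0/2$.

*Step 2: $H$ is not too small at many points.* Put $x_0=4000\Delta/k^2\le u_0/4$. The Poisson kernel of the half-plane $\operatorname{Re}u>x_0$ at $u_*$ is at least $1/(20\pi u_0)$ on the segment $x_0+\mathrm i[0,u_0]$. Since $\log|H|$ is subharmonic and nonpositive,
$$
\int_0^{u_0}-\log|H(x_0+\mathrm iv)|\,dv\le252\,\Delta u_0.
$$
So $|H(x_0+\mathrm iv)|\ge e^{-504\Delta}$ on a subset of $[0,u_0]$ of measure at least $u_0/2$.

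Let $h=100/k^2$. By averaging, some translate of $h\mathbb Z$ meets this subset in points $v_1,\dots,v_\ell$ with
$$
\nu/400\le\frac{u_0}{2h}\le\ell\le\frac{u_0}h+1\le\nu.
$$

*Step 3: the Loewner matrix.* Let $u_j=x_0+\mathrm iv_j$ and $w_j=\mathrm iv_j$ for $1\le j\le\ell$. These points have modulus at most $2u_0\le1/(8k)$. We have
$$
\Lambda_{ij}:=(\mathcal B_{2u_i}\otimes\mathcal B_{2w_j})\,p\big(\tfrac{\xi+\eta}2\big)=\sum_{a,b\ge0}p^{(a+b)}(1)u_i^aw_j^b=\frac{u_iG(u_i)-w_jG(w_j)}{u_i-w_j}.
$$
That is, $\Lambda=\operatorname{diag}(u_iG(u_i))\,\Gamma-\Gamma\operatorname{diag}(w_jG(w_j))$, where
$$
\Gamma_{ij}=\frac1{u_i-w_j}=\int_0^\infty e^{-x_0t}e^{-\mathrm i(v_i-v_j)t}\,dt.
$$
This is a Gram matrix, and the functions $e^{\mathrm iv_jt}$ are orthogonal on $[0,2\pi/h]$. Therefore
$$
\sigma_{\min}(\Gamma)\ge\frac{2\pi}he^{-2\pi x_0/h}\ge\frac{e^{-252\Delta}}{x_0},\qquad\|\Gamma\|_2\le\frac\ell{x_0}.
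$$
Lemma 2.2 and Step 2 give
$$
|u_iG(u_i)|\ge x_0e^{800\Delta-504\Delta},\qquad|w_jG(w_j)|\le10u_0(1+2\nu).
$$
Consequently $\sigma_{\min}(\Lambda)\ge e^{44\Delta}-\nu^3\ge1$.

Finally, by Lemma 2.2, each of $\mathcal B_{2u_i}$ and $\mathcal B_{2w_j}$ has norm at most $10(1+8\nu)e^{32000\Delta}\le e^{K_1\Delta/2}$. Dividing them by $e^{K_1\Delta/2}$ completes the proof. ∎

### 4.2. Small delay forces nearly extremal growth

Condition (1.2) gives nearly extremal growth at $\cosh g$. The next lemma moves it farther from the interval. The sharp inequality (2.2) matters here, because losing a factor of two would amount to a further delay of order $\sqrt\kappa$.

**Lemma 4.2.** *Let $p\in\mathcal P_k$ be real, with $\|p\|\le1$ and $|p(\cosh g)|\ge\frac12e^{(k-d)g}$. For each $\gamma_0\ge g$, there is a $\gamma\in[\gamma_0,3\gamma_0]$ such that*
$$
|p(\cosh\gamma)|\ge\tfrac12\exp\Big(k\gamma-\pi^2\gamma_0\big(d+e^{-kg}/g\big)\Big).
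$$

*Proof.* By (2.2), the function
$$
F(\zeta)=\frac{2\,p(\cosh(\zeta+g/2))\,e^{-k(\zeta+g/2)}}{1+e^{-kg}}
$$
satisfies $|F|\le1$ for $\operatorname{Re}\zeta\ge0$. By hypothesis, $\log|F(g/2)|\ge-dg-e^{-kg}$.

Let $F_*$ be the maximum of $|F|$ on $[\gamma_0,2\gamma_0]$, and consider the Green potential
$$
\Psi(\zeta)=\int_{\gamma_0}^{2\gamma_0}\log\Big|\frac{\zeta+t}{\zeta-t}\Big|\,\frac{dt}t.
$$
It is continuous in the closed right half-plane, harmonic off the segment, and zero on the imaginary axis and at infinity. On the segment, it is at most $\int_0^\infty\log\big|\frac{1+t}{1-t}\big|\frac{dt}t=\pi^2/2$. The maximum principle gives
$$
\log|F|\le\frac2{\pi^2}\,\Psi\log F_*.
$$
Since $\Psi(g/2)\ge\int_{\gamma_0}^{2\gamma_0}g\,t^{-2}dt=g/(2\gamma_0)$, we find $\log F_*\ge-\pi^2\gamma_0(d+e^{-kg}/g)$. Take $\gamma=\zeta+g/2$ at a point $\zeta$ where $F_*$ is attained. ∎

### 4.3. The rank of the residual

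**Theorem 4.3.** *Let $c_0=10^{-7}$, and suppose that $\epsilon^{c_0}N\le L+d\le c_0N$. For every polynomial iteration with delay $d$, there are a real diagonal $A=-B$ with $\sigma(\mathcal S)\subset[\beta,1]$ and a unit vector $b$ such that, for $C=bb^T$ and $k=\lceil N/2\rceil$,*
$$
1+2\operatorname{rank}_\epsilon(X_k)\ge\operatorname{rank}_\epsilon(R_k)\ge c\,\frac{NL}{L+d}.
$$

*Proof.* The first inequality holds because $\mathcal S$ is a contraction that at most doubles rank.

The hypothesis implies $c_0L\ge\log(1/c_0)>16$ and $g\le c_0$. Write $q_k(z)=\tau p(t)$, with $\tau>0$ and $\|p\|=1$. Since $q_k(0)=1$, Bernstein's inequality and (1.2) give
$$
e^{-kg}\le\tau\le2e^{-(k-d)g},\qquad p(\cosh g)=1/\tau.
$$
Apply Lemma 4.2 with $\gamma_0=c_0L/(L+d)\in[g,c_0]$. We have $e^{-kg}/g\le\sqrt\epsilon\,N/L\le L+d$. The lemma thus provides $\gamma\in[\gamma_0,3\gamma_0]$ with
$$
|p(\cosh\gamma)|\ge e^{\nu-\Delta},\qquad\nu=k\gamma,\quad\Delta=21c_0L.
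$$
Moreover,
$$
K_1\Delta\le\frac L2\le\frac{c_0NL}{2(L+d)}\le\nu\le3c_0Le^{c_0L}.
$$
The last inequality gives $\log(2+\nu)\le\Delta$, so Proposition 4.1 applies.

The unit ball of the dual of $\mathcal P_k$ is the convex hull of the unimodular multiples of point evaluations on $[-1,1]$. Each of the $2\ell$ functionals is therefore a finite sum
$$
f\mapsto\sum_aw_a\omega_af(\xi_a),\qquad w_a\ge0,\quad\sum_aw_a=1,\quad|\omega_a|=1.
$$
Let $\tilde A$ be diagonal, with a separate block of nodes $\xi_a$ for each functional. Define $A$ by (4.1), and set $b_a=\sqrt{w_a/(2\ell)}$. Then $\|b\|_2=1$ and
$$
(R_k)_{aa'}=\tau\,b_ab_{a'}\,p\big(\tfrac{\xi_a+\xi_{a'}}2\big).
$$
The vectors with entries $\omega_a\sqrt{w_a}$ on one block, and zeros elsewhere, are orthonormal. Multiplying $R_k$ on the left by those belonging to the $\phi_i$, and on the right by those belonging to the $\psi_j$, gives $\tau/(2\ell)$ times the matrix of Proposition 4.1. Hence
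$$
\sigma_\ell(R_k)\ge\frac{\tau e^{-K_1\Delta}}{2\ell}\ge e^{-L/2-g-(K_1+2)\Delta}>e^{-L}=\epsilon.
$$
Thus $\operatorname{rank}_\epsilon(R_k)\ge\ell\ge\nu/400$. ∎

Theorems 3.1 and 4.3 together prove (1.3). For the bound $4\varrho^{-k}$, take $d=(\log2)/g$. Then $(L+d)/N=g+(\log2)/L$, which lies in $[\epsilon^{c_0},c_0]$ for all sufficiently small $\beta$ and $\epsilon$. This gives the order $\min\{N,L^2\}$ stated in Section 1.

## 5. Compression at every step

Let $\mathcal D_\alpha$ be soft thresholding, which replaces each singular value $\sigma$ of a matrix by $(\sigma-\alpha)_+$. It is the proximal map of $\alpha\|\cdot\|_*$, where $\|\cdot\|_*$ is the nuclear norm, so it is nonexpansive in the Frobenius norm [2, Lemmas 2.2 and 2.3]. Our compression is
$$
\mathcal T_sW=\mathcal D_\alpha W,\qquad\alpha=\sigma_{s+1}(W).
$$
Its output has rank at most $s$. A pair of matrices is compressed as the block diagonal matrix $Y\oplus Z$.

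We keep the graded schedule of Algorithm 1 and replace its steps by Nesterov steps. These have an energy that compression cannot increase.

> **Algorithm 2: Graded iteration at fixed rank**
>
> **Input:** $\mathcal S$, $C$, $\beta$, a parameter $M\ge1$, and a rank $s$.
>
> Set $Y=Z=C$ and $X=0$. Let $J$ be the least integer with $(2/3)^J\le\beta$. For $j=1,\dots,J$:
>
> 1. Set $\lambda=\lambda_j=(2/3)^j$, $\gamma=\sqrt\lambda$, and $D=0$.
> 2. Repeat $n_j=\lceil3M/\gamma\rceil$ times:
>    - $W\leftarrow(Y+\gamma Z)/(1+\gamma)$;
>    - $D\leftarrow\mathcal T_s\big(D+\tfrac12(Y/\gamma+Z)\big)$;
>    - $Y\oplus Z\leftarrow\mathcal T_s\big((W-\mathcal SW)\oplus((1-\gamma)Z+\gamma W-\gamma^{-1}\mathcal SW)\big)$.
> 3. Set $X\leftarrow\mathcal T_s(X+D)$.
>
> **Return** $X$.

We write $F=Y\oplus Z$ for the state. A step takes the form $F\mapsto\mathcal T_s\mathcal MF$, where the linear map $\mathcal M$ depends on the cycle and commutes with $\Pi_\mu$, applied blockwise.

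### 5.1. The scalar recurrence

On a pair of entries $v=(a,b)^T$ belonging to the eigenvalue $z$, the map $\mathcal M$ acts by
$$
v'=\begin{pmatrix}a'\\b'\end{pmatrix}=\frac1{1+\gamma}\begin{pmatrix}1-z&\gamma(1-z)\\\gamma(1-t)&1-z\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix},\qquad t=\frac z\lambda. \tag{5.1}
$$
The matrix is real, so real and imaginary parts may be treated separately.

**Lemma 5.1.** *Let $0\le z\le1$ and $v\in\mathbb R^2$.*

(a) *If $z\ge\lambda$, $1\le q\le2$, and $0\le\chi\le q\lambda$, then*
$$
(z-\lambda+\chi)a'^2+\lambda b'^2\le\frac{1+(q-1)\gamma}{1+\gamma}\big((z-\lambda+\chi)a^2+\lambda b^2\big).
$$

(b) *If $z\le\lambda$, then $|v'|\le|v|$.*

(c) *If $z\le3\lambda$ and $\gamma\le1/64$, then $|v'|^2+|v'-v|^2/(64\gamma)\le|v|^2$.*

*Proof.* (a) Put $\zeta=z-\lambda$ and $w=(a+\gamma b)/(1+\gamma)$, so that $a'=(1-z)w$ and $b'=(1-\gamma)b-\zeta w/\gamma$. Expanding gives
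$$
\zeta a'^2+\lambda b'^2=(1-\gamma)^2\lambda b^2+\zeta\big[(z^2-z-1+\lambda)w^2+2(1-\gamma)aw\big].
$$
Drop the term $z^2-z\le0$ and maximize the bracket over $w$. The right-hand side is then at most $\frac{1-\gamma}{1+\gamma}(\zeta a^2+\lambda b^2)$. Now add $\chi a'^2\le\chi(a^2+\gamma b^2)/(1+\gamma)$.

(b) The diagonal and antidiagonal parts of the displayed $2\times2$ matrix in (5.1) have norms at most $1$ and $\gamma$.

(c) Write $v'=v-\gamma'\Theta v$, where $\gamma'=\gamma/(1+\gamma)$ and
$$
\Theta=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+t\begin{pmatrix}\gamma&\gamma^2\\1&\gamma\end{pmatrix}.
$$
Then $Q:=v^T\Theta v\ge(1-\frac t4)(a-b)^2+\frac t4(a+b)^2$. For $t\le3$, this implies $(a-b)^2\le4Q$ and $t^2|v|^2\le18Q$. Hence
$$
|\Theta v|\le\sqrt2\,|a-b|+(1+\gamma)t|v|\le8\sqrt Q.
$$
It follows that $|v'|^2\le|v|^2-\gamma'(\frac1{32}-\gamma')|\Theta v|^2\le|v|^2-|v'-v|^2/(64\gamma')$. ∎

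### 5.2. Compression preserves localization

For $\lambda\le\mu\le2\lambda$, define
$$
\mathcal E_{\mu,\lambda}(F)=\|(-B-\mu I)_+^{1/2}Y\|_F^2+\|Y(A-\mu I)_+^{1/2}\|_F^2+(2\mu-\lambda)\|\Pi_\mu^\perp Y\|_F^2+\lambda\|\Pi_\mu^\perp Z\|_F^2.
$$

**Lemma 5.2.** *Compression does not increase $\mathcal E_{\mu,\lambda}$. In a cycle with parameter $\lambda$, the map $\mathcal M$ does not increase it either, and $\mathcal E_{\lambda,\lambda}(\mathcal MF)\le\mathcal E_{\lambda,\lambda}(F)/(1+\gamma)$.*

*Proof.* The matrix $\mathcal D_\alpha Y$ equals $Y$ times a contraction on the right, and also $Y$ times a contraction on the left. So the first two terms do not increase. Since $\mathcal D_\alpha$ maps the range of $\Pi_\mu$ into itself,
$$
\|\Pi_\mu^\perp\mathcal D_\alpha Y\|_F\le\|\mathcal D_\alpha Y-\mathcal D_\alpha\Pi_\mu Y\|_F\le\|\Pi_\mu^\perp Y\|_F.
$$
The same holds for $Z$.

Only entries with $\max\{x,y\}>\mu$ contribute to $\mathcal E_{\mu,\lambda}$, and they have $z\ge\lambda$. Their weights are $z-\lambda+\chi$ in $Y$ and $\lambda$ in $Z$, where
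$$
\chi=2\mu-\min\{x,\mu\}-\min\{y,\mu\}\in[0,\mu].
$$
Apply Lemma 5.1(a) with $q=\mu/\lambda$. ∎

### 5.3. The error of one compression

**Lemma 5.3.** *Let $P$ be an orthogonal projector with $\operatorname{rank}(I-P)\le\ell$, where $\ell\ge1$. Let $0<\eta\le1$, $s\ge6\ell\log(3/\eta)$, and $\omega=12\sqrt\ell/s$. For a fixed matrix $W^\circ$, put*
$$
\Phi(W)=\|W-W^\circ\|_F+\omega\|PW\|_*.
$$
*Then $\Phi(\mathcal T_sW)\le(1+\eta)\Phi(W)+2\|PW^\circ\|_F$.*

*Proof.* Let $\alpha=\sigma_{s+1}(W)$ and $W'=\mathcal D_\alpha W$. We have $\|\mathcal D_\alpha W^\circ-W^\circ\|_F^2\le\ell\alpha^2+\|PW^\circ\|_F^2$, so nonexpansiveness gives
$$
\|W'-W^\circ\|_F\le\|W-W^\circ\|_F+\sqrt\ell\,\alpha+\|PW^\circ\|_F. \tag{5.2}
$$
Also $\|PW'\|_*\le\|PW\|_*$. This settles the case $\sqrt\ell\,\alpha\le\eta\|PW\|_F$.

In the remaining case, $\sigma_{2\ell+1}(W)\le\sigma_{\ell+1}(PW)\le\alpha/\eta$. By (5.2), it suffices to prove that
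$$
\|PW\|_*-\|PW'\|_*\ge s\alpha/12. \tag{5.3}
$$
Write $P=QQ^*$ with $Q^*Q=I$. Let $\Sigma=(WW^*)^{1/2}$, and let $\Sigma_\alpha$ be $\Sigma$ with its eigenvalues below $\alpha$ set to zero. The matrices $\Gamma=Q^*WW^*Q$ and $\Gamma'=Q^*W'W'^*Q$ satisfy $\Gamma-\Gamma'\succeq\alpha Q^*\Sigma_\alpha Q$. For $b>0$, concavity of $\log\det$ gives
$$
\log\frac{\det(b^2I+\Gamma)}{\det(b^2I+\Gamma')}\ge\alpha\operatorname{tr}\big[(b^2I+\Gamma)^{-1}Q^*\Sigma_\alpha Q\big]=\alpha\operatorname{tr}\big[P_b\,\Sigma_\alpha(b^2I+\Sigma^2)^{-1}\big].
$$
Here $P_b$ is the orthogonal projector onto the range of $(b^2I+\Sigma^2)^{1/2}Q$, which has codimension at most $\ell$. The last trace is nonnegative, and it is at least
$$
\sum_{i=2\ell+1}^{s}\frac{\sigma_i(W)}{b^2+\sigma_i(W)^2}-\frac\ell{2b}.
$$
Because $\sqrt t=\pi^{-1}\int_0^\infty\log(1+t/b^2)\,db$, the left side of (5.3) is $\pi^{-1}$ times the integral over $b>0$ of the above logarithm.

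Restrict this integral to $[\alpha/\sqrt3,\sqrt3\alpha/\eta]$. Each singular value in the sum lies in $[\alpha,\alpha/\eta]$, so its term integrates to at least $\pi/6$. The left side of (5.3) is therefore at least
$$
\alpha\Big(\frac{s-2\ell}6-\frac\ell{2\pi}\log\frac3\eta\Big)\ge\alpha s\Big(\frac19-\frac1{12\pi}\Big)\ge\frac{\alpha s}{12}.\qquad∎
$$

### 5.4. Convergence

**Theorem 5.4.** *There are absolute constants $K_2,K_3$ with the following property. If $M=K_2\log(\kappa/\epsilon)$ and $s\ge K_3rM\log\kappa$, then Algorithm 2 takes $O(\sqrt\kappa\,M)$ steps and returns $X$ with $\|X-X_*\|_F\le\epsilon$.*

*Proof.* We have $J\asymp\log\kappa$ and $\lambda_j\ge2\beta/3$. Summing a geometric series shows that cycles $1,\dots,j$ take at most $22M/\sqrt{\lambda_j}$ steps. Put
$$
\delta=5\kappa e^{-M},\qquad\ell=2r\lceil170M\rceil,\qquad\theta=24\sqrt{\ell/s},\qquad\omega=\frac{\theta}{2\sqrt s}.
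$$
Choose $K_3$ so that $\theta^2\le1/(600J)$. In each cycle we use Lemma 5.3 with $\eta=\gamma\theta^2$. Its hypothesis holds because $\log(3/\eta)\le2J+\theta^{-2}\le2\theta^{-2}$ and $s/\ell=576\,\theta^{-2}$. Note also that
$$
33\,n_j\eta\le132M\theta^2\le\frac M{4J}. \tag{5.4}
$$

*Step 1: the uncompressed run.* A superscript $\circ$ denotes the run without compression. Its state is $F_k^\circ=a_k(\mathcal S)C\oplus b_k(\mathcal S)C$, for real polynomials of degree at most $k$.

By Lemma 5.1(a) with $q=1$ and $\chi=\lambda$, and by part (b), the quantity
$$
\max\{z,\lambda\}\,a_k(z)^2+\lambda\,b_k(z)^2
$$
never increases, including when $\lambda$ is lowered. It starts at no more than $2$. For $z\ge\lambda_j$, cycle $j$ multiplies it by at most $(1+\gamma)^{-n_j}\le e^{-2M}$. Thus $a_k^2+b_k^2\le3\kappa$ on $[0,1]$. From the end of cycle $j$ onward, $a_k^2+b_k^2\le3\kappa e^{-2M}$ on $[\lambda_j,1]$.

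In cycle $j$, put $\mu=\lambda_{j-1}=\frac32\lambda_j$, so that $k\sqrt\mu\le27M$. Apply Lemma 2.1 to $a_k/\sqrt{3\kappa}$ and $b_k/\sqrt{3\kappa}$, using the degree at the end of the cycle. We obtain an orthogonal projector $P_j$ with $\operatorname{rank}(I-P_j)\le\ell/2$. With $P=P_j\oplus P_j$, it satisfies
$$
\|PF_k^\circ\|_F\le\delta,\qquad\|\Pi_\mu^\perp F_k^\circ\|_F\le\delta \tag{5.5}
$$
throughout the cycle, endpoints included.

By (5.1), $a'+b'=a+b-z(a/\gamma+b)$. The uncompressed output therefore has residual $\frac12(Y^\circ+Z^\circ)$, and
$$
\|X^\circ-X_*\|_F\le\kappa\delta. \tag{5.6}
$$

*Step 2: the computed state stays localized.* Let $\varepsilon_j$ be the maximum of $\|F_k-F_k^\circ\|_F$ in cycle $j$. The cycles with $\gamma>1/64$ take at most $1408M$ steps in all. During them, $\operatorname{rank}F_k^\circ\le2r(k+1)\le s$, so $\varepsilon_j=0$.

Consider a later cycle $j$, and assume inductively that $\varepsilon_i\le1$ for $i<j$. At the start of cycle $j-1$,
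$$
\mathcal E_{\mu,\mu}(F)\le\|F\|_F^2\le9\kappa.
$$
By Lemma 5.2, this energy is at most $9\kappa e^{-2M}$ at the end of that cycle. Furthermore,
$$
\lambda\|\Pi_\mu^\perp F\|_F^2\le\mathcal E_{\mu,\lambda}(F)\le\tfrac43\mathcal E_{\mu,\mu}(F),
$$
and $\mathcal E_{\mu,\lambda}$ does not increase during cycle $j$. Throughout that cycle, therefore,
$$
\|\Pi_\mu^\perp F_k\|_F\le\delta,\qquad\|\Pi_\mu^\perp\mathcal MF_k\|_F\le\delta. \tag{5.7}
$$

*Step 3: the error in the state.* Let $E=F_k-F_k^\circ$, and set
$$
\Phi_k=\|E\|_F+\omega\|PF_k\|_*,\qquad f=\|(\mathcal M-I)\Pi_\mu E\|_F.
$$
The matrix $\mathcal MF_k-F_k$ has rank at most $4s$. By (5.5) and (5.7),
$$
\omega\|P(\mathcal MF_k-F_k)\|_*\le\theta(f+6\delta),\qquad\|\mathcal ME\|_F\le\|\mathcal M\Pi_\mu E\|_F+2\delta.
$$
On the range of $\Pi_\mu$, we have $z\le2\mu=3\lambda$. Lemma 5.1(c) and the Cauchy–Schwarz inequality give
$$
\|\mathcal M\Pi_\mu E\|_F+\theta f\le\sqrt{1+64\gamma\theta^2}\,\|E\|_F\le(1+32\eta)\|E\|_F.
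$$
The linear step thus raises the potential to at most $(1+32\eta)\Phi_k+8\delta$. Lemma 5.3, with $W^\circ=F_{k+1}^\circ$, then yields
$$
\Phi_{k+1}\le e^{33\eta}(\Phi_k+10\delta).
$$
At the start of the cycle, $\Phi_k\le2\varepsilon_{j-1}+\delta$, because $F_k$ has rank at most $s$. By (5.4),
$$
\varepsilon_j\le e^{M/(4J)}\big(2\varepsilon_{j-1}+11n_j\delta\big).
$$
Iterating gives
$$
\varepsilon_j\le11\cdot2^Je^{M/4}\delta\sum_in_i\le\kappa^Ke^{-M/2}. \tag{5.8}
$$
The constant $K$ does not depend on $K_2$. For large $K_2$, this is at most $1$, which closes the induction.

*Step 4: accumulating the solution.* Each increment of $D$ has rank at most $s$. By (5.8), it differs from its uncompressed value by at most $\kappa^Ke^{-M/2}$. By (5.5), the uncompressed increments and their partial sums $D^\circ$ obey a bound of the same form after multiplication by $P_j$.

Apply Lemma 5.3 to $\|D-D^\circ\|_F+\omega\|P_jD\|_*$, which starts each cycle at zero. One step multiplies it by at most $1+\eta$ and adds at most $\kappa^Ke^{-M/2}$. By (5.4), at the end of every cycle,
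$$
\|D-D^\circ\|_F\le\kappa^Ke^{-M/5}.
$$

It remains to treat the $J$ compressions of $X$. Let $\bar P$ project onto the intersection of the ranges of the $P_j$. Then $\operatorname{rank}(I-\bar P)\le J\ell\le s/2$, and every uncompressed partial sum $W^\circ$ has $\|\bar PW^\circ\|_F\le\kappa^Ke^{-M/2}$. For any $W$, we have $\sqrt{J\ell}\,\sigma_{s+1}(W)\le\|\bar PW\|_F$. So (5.2), with $J\ell$ in place of $\ell$, gives
$$
\|\mathcal T_sW-W^\circ\|_F\le2\|W-W^\circ\|_F+2\|\bar PW^\circ\|_F.
$$
Since $2^J\le\kappa^K$, we conclude from (5.6) that $\|X-X_*\|_F\le\kappa^Ke^{-M/5}$. This is at most $\epsilon$ for large $K_2$. ∎

### 5.5. Complexity and storage

All matrices in Algorithm 2 have rank $O(s)$ and can be held in factored form. A step applies each of $A$ and $B$ to at most $s$ vectors. The compressions require thin QR factorizations and a small SVD, as in [3], at a cost of $O(s^2(m+n))$ operations. With the smallest admissible $s$, the algorithm stores
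$$
O\big((m+n)\,r\log\kappa\,\log(\kappa/\epsilon)\big)
$$
entries. No assumption on intermediate ranks is needed.

## 6. Examples and applications

Our model problem is (4.1) with
$$
\tilde A=\tfrac12\operatorname{tridiag}(1,0,1)\in\mathbb R^{n\times n},\qquad C=e_1e_1^T. \tag{6.1}
$$
It is the five-point discretization of a shifted Laplacian with a point source. Here we also allow $\beta=0$, which gives Poisson's equation.

The Chebyshev polynomials of the second kind, $U_j$, are orthonormal for $dw=\frac2\pi\sqrt{1-\xi^2}\,d\xi$, and $U_j(\tilde A)e_1=e_{j+1}$ for $j<n$. For $\deg p<n$, the matrix $p(\tilde{\mathcal S})C$ therefore represents, in this basis, the integral operator on $L^2(w)$ with kernel $p\big(\frac{\xi+\eta}2\big)$.

### 6.1. The two Akhiezer methods

Up to sign, Method 2 of [3] generates the matrices $T_k(\tilde{\mathcal S})C$. These resist compression even at a fixed tolerance.

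**Proposition 6.1.** *For (6.1) and $1\le k<n$, we have $\operatorname{rank}_c\big(T_k(\tilde{\mathcal S})C\big)\ge ck$.*

*Proof.* Restrict the kernel to $I^2$, where $I=[1/4,3/4]$. There $w$ is comparable to Lebesgue measure, so it suffices to treat the operator on $L^2(I)$. Its squared Hilbert–Schmidt norm is positive and tends to $1/8$ as $k\to\infty$, so it is at least $c$.

Its operator norm is at most the supremum of the modulus of the Fourier transform of $\cos(k\arccos(t/2))\mathbb 1_{[1/2,3/2]}(t)$. The phases in this transform have second derivative at least $ck$ in modulus. Van der Corput's lemma [17, Chapter VIII] bounds the transform by $Kk^{-1/2}$.

Every approximation of rank $j$ thus has squared error at least $c-Kj/k$. ∎

The weighted compression of [3] uses a tolerance proportional to $\varrho^k\epsilon$, which is $O(\sqrt\epsilon)$ at $k=\lfloor N/2\rfloor$. For small $\epsilon$ and $n>N$, the exact term at that step has numerical rank of order $N$ at this tolerance. This is consistent with storage $O(m+n)$ for fixed $\beta$ and $\epsilon$, but the implied constant is of order $\sqrt\kappa\log(1/\epsilon)$.

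Method 1 behaves differently. It generates the lower left block of $p_k\left(\begin{smallmatrix}A&0\\C&B\end{smallmatrix}\right)$, where the $p_k$ are Akhiezer polynomials. Block diagonalization shows that this block equals
$$
X_*p_k(A)-p_k(B)X_*.
$$
For every $k$, its numerical rank at tolerance $\epsilon(\|p_k(A)\|_2+\|p_k(B)\|_2)$ is at most $2\operatorname{rank}_\epsilon(X_*)$. The contrast agrees with the storage comparison reported in [3].

### 6.2. Conjugate gradients

The CG polynomials depend on the data, but Proposition 4.1 still applies to them.

**Proposition 6.2.** *Apply CG with $X_0=0$ to (6.1). For $K\le k<n$,*
$$
\sigma_{\lceil ck\rceil}(R_k)\ge k^{-K}\|R_k\|_F.
$$
*If $\beta=0$, then also $\sigma_{\lceil ck\rceil}(X_k)\ge k^{-K}$.*

*Proof.* Let $\Omega=(k+1)^{3/2}$. Since $\|U_j\|=j+1$, we have $\|f\|\le\Omega\|f\|_{L^2(w)}$ on $\mathcal P_k$. Applying this in both variables gives $\|f\|\le\Omega^2\|f(\tilde{\mathcal S})C\|_F$. In particular, CG has not terminated by step $k$.

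Write $R_k=\tau p(\tilde{\mathcal S})C$ with $\|p\|=1$. Then $p$ is the orthogonal polynomial of degree $k$ for the norm $f\mapsto\|f(\tilde{\mathcal S})C\|_F$. It minimizes this norm among polynomials of degree $k$ with its leading coefficient $a$. Comparison with $T_k$ gives $|a|2^{1-k}\ge\Omega^{-2}$.

The polynomial $\zeta^kp\big((\zeta+\zeta^{-1})/2\big)$ is bounded by $1$ in the unit disk and has modulus at least $1/(2\Omega^2)$ at $0$. Apply the two-constants theorem in the disk slit along $[e^{-1/32},e^{-1/64}]$. This gives $\gamma\in[1/64,1/32]$ with $|p(\cosh\gamma)|\ge k^{-K}e^{k\gamma}$.

For large $k$, Proposition 4.1 applies with $\Delta=K\log k$. Its functionals have norm at most $\Omega$ with respect to $L^2(w)$. Hence, for some $\ell\ge ck$,
$$
\sigma_\ell(R_k)\ge\frac{|\tau|e^{-K_1\Delta}}{\ell\,\Omega^2}\ge|\tau|k^{-K}.
$$
The first claim follows from $|\tau|\ge\|R_k\|_F$. If $\beta=0$, then $\tau p(1)=1$, so $|\tau|\ge1$. The second claim follows, after decreasing $c$, from $\sigma_{2j+2}(R_k)\le\sigma_{j+1}(X_k)$. ∎

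For this Poisson problem on an $n\times n$ grid, CG thus passes through an iterate of numerical rank at least $cn$ at tolerance $n^{-K}$. The solution has numerical rank $O(\log^2n)$ at the same tolerance.

### 6.3. Tensors and diagonalizable coefficients

Suppose that $\mathcal S$ is a Kronecker sum of any number of Hermitian matrices, with spectrum in $[\beta,1]$. Each unfolding of a tensor into a matrix turns $\mathcal S$ into a Sylvester operator. If the right-hand side is a sum of $r$ elementary tensors, Theorem 3.1 therefore bounds the $\epsilon$-rank of every unfolding of every residual, independently of the order of the tensor.

If $A$ and $B$ are diagonalizable with real eigenvalues and $\sigma(\mathcal S)\subset[\beta,1]$, we may apply Theorem 3.1 in their eigenbases. The bound on the residual ranks is unchanged, provided that the tolerance is multiplied by the condition numbers of the two eigenvector matrices.

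## 7. Discussion and future work

Algorithm 1 needs only a restart schedule, and the constants in its analysis are moderate. The constants in Theorems 4.3 and 5.4 are very large or very small, and we have not tried to optimize them. Those theorems establish orders of growth and should not be read as parameter recommendations. The best constant in (1.3) is open.

Algorithm 2 loses a constant factor in the iteration count. We do not know whether the full trade-off (1.3) can be attained with compression after every step. This would require a counterpart of Lemma 5.2 for the Chebyshev recurrence itself.

Finally, the Akhiezer iteration is designed for spectra on several intervals. For an indefinite Sylvester operator, the line $x+y=0$ can run through the interior of the spectral rectangle, and a residual concentrated near $z=0$ need not be confined to a corner. The relation between delay and rank in that setting remains to be determined.
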